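# Streaming Time Series Segmentation with Few Retractions

Claude

*Autonomous unpublished manuscript*

## Abstract

The optimal segmentation of a data stream can change everywhere when one sample arrives, so a system that publishes breakpoints must sometimes take them back. This study asks how often. The cost function is assumed to have the inverse triangle inequality property (ITIP), and each segment is charged a penalty $C$. Pruning is assumed to discard every candidate breakpoint within a known number $\Delta$ of steps. The published segmentation must always score within an additive slack of the optimum. Retractions are counted per transition, where the number of transitions is the largest number of disjoint intervals that are worth splitting.

For every fixed slack of at least $C$, the best deterministic algorithm makes $\Theta(\Delta)$ retractions per transition in the worst case. For every fixed slack of at least $(12\log_2\Delta+15)C$, the best randomized algorithm makes $\Theta(\log\Delta)$ in expectation, on the worst stream fixed in advance. Both lower bounds hold for piecewise constant least squares approximation of a scalar series. At slack exactly $C$, randomization achieves $O(\log^2\Delta)$. For every slack below $C$, some ITIP cost forces an unbounded number of retractions per transition.

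## 1 Introduction

This work considers a system that receives a time series one sample at a time and must always display a nearly optimal segmentation of everything it has seen. A displayed breakpoint may raise an alert or start further processing, so withdrawing it is expensive. The goal is to keep such retractions rare.

The optimal segmentation of each prefix can be computed by dynamic programming (DP) [2]. Gilad-Bachrach and Verwey [1] accelerated the DP for costs with the ITIP, the inequality that also underlies the PELT algorithm [3]. They observed that a new sample can overturn the whole solution. Their streaming algorithm therefore reports intervals that contain a breakpoint whatever the future brings, and it reports exact locations only when these are forced. The online Viterbi algorithm [4] similarly outputs only what all surviving solutions agree on. Here the complementary question is asked: if exact locations are always published, how many of them must be retracted?

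Related online problems come with guarantees of a different kind. SWAB [5] never revises its output and has no guarantee on the score. Algorithms for TCP acknowledgment [6] also decide irrevocably and lose a constant factor. Consistent clustering [7] keeps a constant factor approximation while making few changes. A constant factor means little in segmentation, because on noisy data most of the score is noise that no breakpoint removes. The guarantees below are additive, and neither the slack nor the retraction rate grows with the length of the stream.

**Table 1: Worst-case retractions per transition.** The cost has the ITIP and the stream has reach $\Delta$ (Definition 4). The slack $\sigma$ does not depend on the length of the stream.

| Slack | Deterministic | Randomized |
|---|---|---|
| $\sigma<C$ | unbounded, for some $\Delta$ | unbounded, for some $\Delta$ |
| $\sigma\ge C$ | $\Theta(\Delta)$ | $\Omega(\log\Delta)$ and $O(\log^2\Delta)$ |
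| $\sigma\ge(12\log_2\Delta+15)C$ | $\Theta(\Delta)$ | $\Theta(\log\Delta)$ |

The closest earlier work concerns layered graph traversal [8], in which an agent must stay on the last layer of a growing tree of width $w$. For unit edge lengths, Bai, Coester and Cosson [9] obtained the competitive ratio $O(\log^2w)$. They also record the ratio $2w-1$ of depth-first search and a randomized lower bound of $\Omega(\log w)$. The two upper bounds at slack $C$ are obtained by bringing depth-first search and their algorithm to segmentation.

Segmentation differs from traversal because slack allows pieces of several paths to be joined together. The two main contributions address this freedom. The first is an algorithm that uses $O(\log w)$ joins to bring the number of changes per layer from $O(\log^2 w)$ down to $O(\log w)$. The second is a pair of lower bounds that withstand any fixed number of joins and are realized by scalar least squares data.

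## 2 Basic definitions

Time takes the values $0,1,2,\dots$, and $c(s,t)$ is the cost of the segment $(s,t]$. The main example is the *mean cost*
$$c(s,t)=\min_{\mu\in\mathbb R}\sum_{s<u\le t}(y_u-\mu)^2 .$$
Logarithms are in base 2.

**Definition 1** ([1]). *A cost has the ITIP if it is non-negative and $c(s,t)+c(t,u)\le c(s,u)$ for all $s\le t\le u$.*

The ITIP is assumed throughout, and the mean cost has it. A segmentation of $(0,T]$ is a set of breakpoints $S\subseteq\{1,\dots,T-1\}$. Its *score* is the sum of $C+c(s,t)$ over its segments, where $C>0$. The smallest score satisfies $\mathrm{opt}(0)=0$ and
$$\mathrm{opt}(T)=\min_{t<T}\ \mathrm{opt}(t)+c(t,T)+C .$$
Let $\mathrm{prev}[T]$ be the smallest minimizer.

**Definition 2.** *A streaming algorithm publishes a segmentation $S_T$ of $(0,T]$ after seeing the stream up to time $T$. It has slack $\sigma$ if the score of $S_T$ is at most $\mathrm{opt}(T)+\sigma$ for every $T$. Its number of retractions is*
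$$R(T)=\sum_{t<T}|S_t\setminus S_{t+1}| .$$

A randomized algorithm must meet its slack for every outcome of its coins. Expectations are over these coins, with the stream fixed in advance. Retractions are compared with the following measure of how much happens in the data.

**Definition 3.** *An interval $(a,b]$ is splittable if $c(a,t)+c(t,b)+C\le c(a,b)$ for some $a<t<b$. The number of transitions $N(T)$ is the largest number of disjoint splittable intervals in $(0,T]$.*

The next lemma relates this number to numbers of segments.

**Lemma 1.** *Suppose that optimal segmentations of $(0,T]$ for the penalties $C$ and $C/4$ have $K$ and $K'$ segments respectively. Then $\lfloor K/2\rfloor\le N(T)\le K'-1$.*

*Proof.* Two adjacent segments of the first segmentation form a splittable interval, since otherwise merging them would lower the score. Now suppose that a splittable interval $(a,b]$ lies within one segment of the second segmentation. By the ITIP, cutting at $a$, $t$ and $b$ saves at least $C$ in cost and adds at most $3C/4$ in penalties, a contradiction. Hence each splittable interval has a breakpoint of the second segmentation in its interior. □

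The last parameter bounds how far back the DP needs to look.

**Definition 4.** *Let $\Delta\ge2$. A stream has reach $\Delta$ if $\mathrm{opt}(t+\Delta)<\mathrm{opt}(t)+c(t,t+\Delta)$ for every window $(t,t+\Delta]$ in it. It is $\Delta$-strict if every such window has a single cut that lowers its cost by at least $4C$.*

The linear time theorem of [1] uses a strict form of the ITIP: every window of length $\Delta$ can be cut into $n-1$ pieces with a saving of at least $(n+1)C$. Appending these pieces to an optimal segmentation of $(0,t]$ shows that the stream has reach $\Delta$. A $\Delta$-strict stream is the case $n=3$.

The upper bounds below need only reach $\Delta$, while the lower bounds use $\Delta$-strict streams. A stream with $T$ samples trivially has reach $T+1$, so the upper bounds apply to every ITIP cost when the length is known.

## 3 Publishing a live candidate

This section shows that slack $C$ allows a bounded retraction rate and that a smaller slack does not. Let
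$$P(v)=\{v,\ \mathrm{prev}[v],\ \mathrm{prev}[\mathrm{prev}[v]],\dots\}\setminus\{0\},\qquad P(0)=\emptyset .$$
Say that $v<T$ is *live* at $T$ if $\mathrm{opt}(v)+c(v,T')\le\mathrm{opt}(T')$ for all $v<T'\le T$. Up to ties, the set $\mathrm{Live}(T)$ of these points is the candidate set of PELT [3].

**Lemma 2.** *For every $T\ge1$:*

1. *$\mathrm{prev}[T]\in\mathrm{Live}(T)$.*
2. *If $v\in\mathrm{Live}(T)$, then $P(v)$, as a segmentation of $(0,T]$, has score at most $\mathrm{opt}(T)+C$.*
3. *If $v\in\mathrm{Live}(T)$ and $1\le T'\le T$, then $P(v)\cap[1,T')=P(u)$ for some $u\in\mathrm{Live}(T')$.*
4. *If the stream has reach $\Delta$, then $\mathrm{Live}(T)\subseteq(T-\Delta,T)$.*

*Proof.* 1) Let $v=\mathrm{prev}[T]$. The required inequality holds at $T'=T$. If it failed at some $T'<T$, then
$$\mathrm{opt}(T)\ge \mathrm{opt}(v)+c(v,T')+c(T',T)+C>\mathrm{opt}(T')+c(T',T)+C\ge\mathrm{opt}(T).$$

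2) The score equals $\mathrm{opt}(v)+c(v,T)+C$.

3) Let $u$ be the largest element of $P(v)\cup\{0\}$ below $T'$. Either $u=v$, or $u=\mathrm{prev}[t]$ for some $t\ge T'$. In both cases $u$ is live at some time that is at least $T'$, and hence at $T'$.

4) The inequality for $v$ fails at $T'=v+\Delta$. □

Next, time is divided into *epochs* $E_i=[T_i,T_{i+1})$. Set $T_0=1$, and let $T_{i+1}$ be the first $T$ such that $P(T)$ has three elements in $[T_i,T]$. These times can be recognized as the stream arrives.

**Lemma 3.** *Every $P(v)$ has at most two elements in each epoch. If $T\in E_i$, then $i\le N(T)$. If the stream has reach $\Delta$, every epoch has length at most $2\Delta$.*

*Proof.* If $t$ were the third element of $P(v)$ in $E_i$, then $P(t)$ would have ended the epoch by time $t$.

For $j<i$, let $a<t<b=T_{j+1}$ be the three largest elements of $P(T_{j+1})$. Then
$$\mathrm{opt}(a)+c(a,t)+c(t,b)+2C=\mathrm{opt}(b)\le\mathrm{opt}(a)+c(a,b)+C .$$
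Hence $(a,b]\subseteq(T_j,T_{j+1}]$ is splittable, and these $i$ intervals are disjoint.

Finally, for $T=T_i+2\Delta$, parts 1 and 4 of Lemma 2 give $\mathrm{prev}[\mathrm{prev}[T]]>T_i$. □

A deterministic algorithm now follows by running depth-first search on the tree of prev pointers.

**Theorem 1.** *There is a deterministic algorithm with slack $C$ such that $R(T)\le2\Delta(N(T)+1)$ on every stream with reach $\Delta$.*

*Proof.* Publish $S_{T+1}=P(v)$, where $v\in\mathrm{Live}(T+1)$ maximizes $|P(v)\cap S_T|$. The slack is $C$ by Lemma 2.

The sets $P(v)$ are paths from the root of a tree. Therefore, if $t$ is retracted at time $T+1$, no $v\in\mathrm{Live}(T+1)$ has $t\in P(v)$. By part 3 of Lemma 2 the same holds at all later times. Each point is thus retracted at most once, and $R(T)\le T\le2\Delta(N(T)+1)$ by Lemma 3. □

The slack in this theorem cannot be reduced, even if the whole stream is known in advance.

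**Theorem 2.** *Let $\sigma<C(m-1)/m$ for an integer $m\ge2$. There is an infinite $(m+1)$-strict stream with an ITIP cost on which, for every $q\ge1$, $N(qm)\le q$, while every sequence of segmentations with slack $\sigma$ has*
$$R(qm)\ge(q-1)(q-2)/2 .$$

*Proof.* Let
$$c(s,t)=4C\max(0,t-s-m)+\frac{Ct}{m}\,\mathbf 1[s=0].$$
Both terms have the ITIP. Any cut of a window of length $m+1$ saves at least $4C$. Intervals shorter than $m$ cost less than $C$, so $N(qm)\le q$.

A segmentation of $(0,T]$ with segment lengths $\ell_1,\ell_2,\dots$ has score
$$C+\frac{CT}{m}+\frac Cm\sum_{j\ge2}(m-\ell_j)+4C\sum_{j\ge1}\max(0,\ell_j-m).$$
Each segment makes a non-negative total contribution to the last two terms, and a segment longer than $m$ contributes at least $3C$. Taking $\ell_1\le m$ and all other lengths equal to $m$ gives $\mathrm{opt}(T)=C+CT/m$.

Slack $\sigma$ therefore requires $\ell_j\le m$ for all $j$, and $\sum_{j\ge2}(m-\ell_j)\le m-2$. Counting back from $T$, every breakpoint is congruent modulo $m$ to one of $T,\dots,T+m-2$, so none is congruent to $T-1$. Hence each of the at least $j-1$ breakpoints of $S_{jm}$ is retracted within the next $m$ steps. Summing over $j<q$ completes the proof. □

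## 4 Randomized algorithms

In this section the stream has reach $\Delta$, and $\Delta$ is known. Live candidates are created and discarded at irregular times. The first step is to replace them by objects that are all created at the start of an epoch and can only be discarded afterwards.

A *plan* for epoch $i$ is a pair $(u,J)$ with $u\in\mathrm{Live}(T_i)$, $J\subseteq[T_i,T_i+2\Delta)$ and $|J|\le2$. The set $J$ predicts the coming breakpoints. An epoch has at most $W=4\Delta^3$ plans.

At time $T\in[T_i,T_{i+1}]$ the plan *proposes* $P(u)\cup(J\cap[T_i,T))$. It is *valid* at $T$ if, at every $T'\in[T_i,T]$, its proposal equals $P(v)$ for some $v\in\mathrm{Live}(T')$. An invalid plan stays invalid.

For $v\in\mathrm{Live}(T)$, let $\pi_i(v)$ be the plan $(u,P(v)\cap E_i)$ with $P(u)=P(v)\cap[1,T_i)$. It is valid at $T$ by Lemmas 2 and 3, so a valid plan always exists. Let $V_i$ be the set of plans for epoch $i$ that are valid at $T_{i+1}$. The *parent* of a plan $(u,J)$ for epoch $i+1$ is $\pi_i(u)\in V_i$. All these objects depend only on the stream.

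At time $T\in E_i$ the algorithms hold a *list* $z_0,\dots,z_i$ of plans $z_j=(u_j,J_j)$, where $z_j\in V_j$ for $j<i$ and $z_i$ is valid at $T$. The list has a *seam* at $j\ge1$ if $z_{j-1}$ is not the parent of $z_j$. The published breakpoints are the points below $T$ in
$$\bigcup_j(J_j\cap E_j)\ \cup\ \{T_j: \text{there is a seam at } j\}.$$
The ITIP bounds the damage done by a seam.

**Lemma 4.** *A list with $g$ seams gives a score of at most $\mathrm{opt}(T)+(2g+1)C$. The number of retractions is at most four times the number of changes made to existing entries of the list.*

*Proof.* Let $z_a,\dots,z_b$ be a maximal run without a seam. Put $T^+=T_{b+1}$ if $b<i$, and $T^+=T$ otherwise. At time $T^+$ the plan $z_b$ proposes $P(v)$ for some $v\in\mathrm{Live}(T^+)$. By the definition of parents, the plans in the run contribute exactly the breakpoints $P(v)\cap[T_a,T^+)$.

If $a=0$, the published segmentation of $(0,T^+]$ is $P(v)$, which scores at most $\mathrm{opt}(T^+)+C$.

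If $a>0$, let $Q$ be the score of the published segmentation of $(T_a,T^+]$, with $Q=0$ if this interval is empty. Apply the ITIP at $T_a$ to the segment of $P(v)$ that starts at $u_a$. This gives
$$\mathrm{opt}(T^+)+C\ \ge\ \mathrm{opt}(u_a)+c(u_a,T_a)+Q\ \ge\ \mathrm{opt}(T_a)-C+Q .$$
Hence $Q\le\mathrm{opt}(T^+)-\mathrm{opt}(T_a)+2C$, and the bounds for the runs telescope.

A retracted breakpoint belongs either to the set $J_j$ of a changed entry or to a seam next to a changed entry. Each change accounts for at most two of each kind. □

Lists without seams can be maintained by the following result.

> **Bai, Coester and Cosson [9, Theorem 2.1].** Let a rooted tree with unit edges and at most $w\ge2$ nodes per layer be revealed layer by layer. There is a randomized online algorithm that moves to a node of each new layer and travels an expected distance $O(n\log^2w)$ during the first $n$ layers.

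**Theorem 3.** *There is a randomized algorithm with slack $C$ such that $\mathbb E\,R(T)=O\big((N(T)+1)\log^2\Delta\big)$ on every stream with reach $\Delta$.*

*Proof.* Build a tree as follows. When an epoch starts, give each of its plans a path of $W$ edges, attached to the end of the path of its parent, or to the root in epoch 0. Reveal these $W$ layers. Whenever some plans become invalid, reveal one more layer that extends only the paths of the valid plans. The width is at most $W$, and each epoch uses at most $2W$ layers.

Run the algorithm of [9] on this tree. After time $T$ is processed, the agent is at the end of the path of a valid plan. Let the list consist of this plan and its ancestors, so that it has no seams. If $a$ entries change, the agent has travelled at least $aW$ edges. By Lemma 3, the expected number of changes is $O((N(T)+1)\log^2W)$. Lemma 4 completes the proof. □

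Seams make it possible to remove a logarithm. Consider any *layered forest*: non-empty finite layers $V_s,V_{s+1},\dots$, where each node outside the first layer has a parent in the preceding layer. Layer $V_i$ is revealed at step $i$, after which a list $z_s,\dots,z_i$ with $z_j\in V_j$ must be held. Write $w_i=|V_i|$, and count a node as its own ancestor and descendant.

The procedure $\mathrm{Track}_0$ is depth-first search. It holds a path from the first layer to the newest one, and at each step it keeps as long an initial part of this path as possible.

For $k\ge1$, the procedure $\mathrm{Track}_k$ is given in Algorithm 1. It follows the descendants of a random node, which reduces the expected width. When these descendants die out, it places a seam and starts a recursive call that has no past to repair. The rebuilding by phases is in the spirit of Bentley and Saxe [10], and following a random survivor is the device of the marking algorithm [11].

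> **Algorithm 1: one phase of $\mathrm{Track}_k$, starting at step $t$.** The first phase starts at $t=s$.
>
> 1. Set entries $s,\dots,t-1$ to the ancestors of some node of $V_t$.
> 2. Let $r(t)$ be the first layer in which the nodes of $V_t$ have more than one ancestor, with $r(t)=t+1$ if $w_t=1$. For $i\ge t$, let $n_i$ be the number of nodes of $V_t$ with a descendant in $V_i$.
> 3. The next phase starts at the first step $t'>t$ with $n_{t'}=1$ or $t'-t>t-r(t)$.
> 4. If $w_t=1$, set $z_t$ to the only node of $V_t$. Otherwise, order $V_t$ uniformly at random. At each step $i$ of the phase, the *leader* is the first node in this order with a descendant in $V_i$. If $i=t$ or the leader has just changed:
>    - Set entries $t,\dots,i-1$ to a path that descends from the leader.
>    - Start a fresh copy of $\mathrm{Track}_{k-1}$ to manage entries $i,i+1,\dots$. Feed it the descendants of the leader in $V_i,V_{i+1},\dots$ until the leader changes or the phase ends.

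**Lemma 5.** *$\mathrm{Track}_k$ never has more than $2k$ seams. On every fixed layered forest, its expected number of changes to existing entries during steps $s,\dots,f$ is at most*
$$\sum_{i=s}^f\left(3+4\log w_i+2^{-k}w_i\right).$$

*Proof.* The proof is by induction on $k$. A node dropped by $\mathrm{Track}_0$ has no descendant in the newest layer, so it is never used again. Hence $\mathrm{Track}_0$ makes at most $\sum w_i$ changes, and it has no seams.

Let $k\ge1$. Apart from the seams of the recursive copy, there can be one seam at the start of the phase and one at the first entry of the copy. This gives at most $2k$ seams. The phases and the numbers $n_i$ depend only on the forest. Changes have three sources.

*Starts of phases.* Let consecutive phases start at $t$ and $t'$. The entries before $r(t)$ are common ancestors of $V_t$, so at most $t'-r(t)=(t'-t)+(t-r(t))$ entries change at step $t'$. By line 3, either $t-r(t)<t'-t$, or $n_{t'}=1$ and therefore $r(t')>t$. Since $r$ is non-decreasing, in both cases the number of changes is at most
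$$2(t'-t)+r(t')-r(t).$$
These terms sum to at most $3(f-s+1)$.

*Changes of leader.* Consider a phase with $w_t\ge2$, and note that $n_i\ge2$ at all its steps. The leader at step $i$ is uniform among $n_i$ nodes. It changes at step $i>t$ with probability $1-n_i/n_{i-1}\le\log(n_{i-1}/n_i)$, and then at most $i-t$ entries change. If $b$ is the last step of the phase up to $f$, the expected total is at most
$$\sum_{i=t+1}^b(i-t)\log\frac{n_{i-1}}{n_i}=\sum_{i=t}^{b-1}\log\frac{n_i}{n_b}\le\sum_{i=t}^b\log n_i .$$

*Recursive copies.* Let $w_i'$ be the number of descendants of the leader in $V_i$, so that $\mathbb E\,w_i'=w_i/n_i$. Given the random orders at this level, each copy receives a fixed forest for a fixed number of steps, and the induction hypothesis applies. By Jensen's inequality, step $i$ contributes at most
$$\mathbb E\left[3+4\log w_i'+2^{1-k}w_i'\right]\le3+4\log\frac{w_i}{n_i}+2^{1-k}\frac{w_i}{n_i}.$$

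Because $n_i\ge2$, the last two sources together contribute at most
$$3-3\log n_i+4\log w_i+2^{1-k}w_i/n_i\ \le\ 4\log w_i+2^{-k}w_i$$
at step $i$. They contribute nothing in a phase with $w_t=1$. Adding the first source proves the lemma. □

Applying the lemma to the forest of plans gives the main upper bound.

**Theorem 4.** *There is a randomized algorithm that, on every stream with reach $\Delta$, has slack $(12\log\Delta+15)C$ and satisfies*
$$\mathbb E\,R(T)\le60\,(1+\log\Delta)\,(N(T)+1)\qquad\text{for every }T.$$

*Proof.* Let $k=\lceil\log W\rceil\le3\log\Delta+3$, and feed $V_j$ to $\mathrm{Track}_k$ at time $T_{j+1}$. During epoch $i$ it supplies $z_0,\dots,z_{i-1}$. Let $z_i$ be the first valid plan in a fresh random order of the plans for epoch $i$. There are at most $2k+1$ seams, so the slack is at most $(4k+3)C$ by Lemma 4.

When the number of valid plans falls from $n$ to $n'$, the entry $z_i$ changes with probability $1-n'/n\le\log(n/n')$. It therefore changes at most $\log W$ times in expectation, and at most once more when $\mathrm{Track}_k$ takes it over. Lemma 5 adds at most $4+4\log W$ changes per epoch. The total per epoch is $5+5\log W=15(1+\log\Delta)$. Lemmas 3 and 4 complete the proof. □

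## 5 Lower bounds for the mean cost

This section shows that no fixed slack improves the orders of growth in Theorems 1 and 4. Fix $\Delta\ge12$, a slack $\sigma$, and $m=\lfloor\Delta/3\rfloor\ge4$. By rescaling the data and $\sigma$, assume that $C=m^3/6$.

The data is a slightly perturbed ramp,
$$y_t=t+\sum_{p<t}\eta_p .$$
The *jumps* $\eta_p$ are small, and the non-zero ones are at least $m$ time steps apart. A segment of length $\ell$ has mean cost $\frac1\ell\sum_{u<u'}(y_{u'}-y_u)^2$. If all $|\eta_p|\le\varepsilon$, this is within a factor $(1\pm\varepsilon)^2$ of $(\ell^3-\ell)/12$. Moreover,
$$C+\frac{\ell^3-\ell}{12}=\lambda\ell+e(\ell),\qquad\lambda=\frac{3m^2-1}{12},\qquad e(\ell)=\frac{(\ell-m)^2(\ell+2m)}{12}.$$
Segments of length $m$ are therefore preferred, and they are called *regular*. The *lane* of a time $t$ is $t\bmod m$. Consecutive regular segments have all their endpoints in one lane.

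Jumps can make some lanes more expensive than others. Let $G$ be the $m$-periodic function with $G(i)=i(m-i)$ for $0\le i<m$. Expanding the squares shows that a jump at $p\in[s,s+m)$ adds exactly $\theta_pG(p-s)$ to $c(s,s+m)$, where $\theta_p=\eta_p+\eta_p^2/m$. Define the vector $Z_t$, indexed by lanes, by $Z_t(x)=\sum_{p<t}\theta_pG(p-x)$. A time used as an index stands for its lane. Then
$$C+c(s,s+m)=\lambda m+Z_{s+m}(s)-Z_s(s).\tag{1}$$

The second difference of $G$ is $2m\mathbf 1_{\{0\}}-2$. Hence every vector on the lanes equals a constant plus $\sum_{j=0}^{m-1}\alpha_jG(j-\cdot)$ for suitable $\alpha_j$. Up to a constant, such a vector can be added to $Z$ slowly, in $M$ rounds. A round consists of $m$ jumps spaced $m+1$ apart, one in each lane, and the jump in lane $j$ has $\theta=\alpha_j/M$.

Let $0<\delta\le1/2$. For lanes $x$ and $x'=x\pm1$ in $\{0,\dots,m-1\}$, a *copy* $x\to x'$ is a piece of the stream with two parts:

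- The *toll* slowly adds the indicator vector of $x'$.
- The *gate* slowly adds a vector $g$ and then slowly subtracts it. Here $g(x')=e(m+x'-x)-\delta$, the other cyclic neighbour $2x'-x$ of $x'$ has half this value, and $g$ is zero elsewhere.

There are $3m$ samples without jumps before, between and after the two parts. The toll penalizes staying in lane $x'$, and the gate makes it almost free to enter $x'$ from $x$. Accordingly, lane $x'$ after the copy is said to *descend* from lane $x$ before it. Every other lane descends from itself.

The stream is a sequence of *periods*. A period consists of a *stretch* of $Hm$ consecutive times without jumps, followed by some copies. The first time after a stretch is a *check time*. A segmentation *shows* lane $x$ in a stretch if its breakpoints there are exactly the $H$ times in lane $x$. The next lemma states that a nearly optimal segmentation follows lines of descent, with a bounded number of exceptions.

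**Lemma 6.** *Let $F=\lceil5(\sigma+2C+3)\rceil$ and $A\ge1$. There are $\delta$ and $M$ such that, for all large $H$, every stream of this form with at most $A$ copies has the following properties.*

1. *It is $\Delta$-strict, and $\lfloor T/\Delta\rfloor\le N(T)\le T/m$.*
2. *Let $S$ be a segmentation with slack $\sigma$ at a check time. Outside at most $2F$ periods, called spoiled, $S$ shows a lane in every stretch. In a run of consecutive complete periods that are not spoiled, the lanes shown are ancestors of a single lane at the end of the run.*

*Proof.* Take $\delta=1/(2A)$ and $M$ large. Constants in $O(\cdot)$ depend only on $m$. All jumps are $O(1/M)$.

1) On the unperturbed ramp, cutting a window of length $\Delta$ after $m$ samples saves $m(\Delta-m)\Delta/4\ge9C$, and an interval of length at most $m$ costs less than $C/2$. For large $M$ the saving remains at least $4C$ and the cost remains below $C$. Both claims follow.

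2) The construction gives
$$Z_t=a_t\mathbf 1+D_t+h_t+O(1/M).$$
Here $a_t$ is a scalar, and $D_t$ is the vector of accumulated tolls, which grows linearly during each toll. During a gate $h_t=\beta_tg$, where $\beta_t$ goes linearly from 0 to 1 and back, and $h_t=0$ otherwise. Both $a_t$ and $h_t$ change by $O(1/M)$ per sample. The error term does not accumulate, since it vanishes at the end of each round.

Put $\varphi(t)=\lambda t+Z_t(t)-D_t(t)$, and call $C+c(s,t)-\varphi(t)+\varphi(s)$ the *excess* of $(s,t]$. The score of a segmentation of $(0,T]$ is $\varphi(T)$ plus its total excess. By (1), a regular segment has excess $D_t(s)-D_s(s)\ge0$. Since $\ell^3=O(e(\ell))$ for integers $\ell\ne m$, a segment of length $\ell\ne m$ has excess
$$e(\ell)\big(1+O(1/M)\big)-\big(h_t(t)-h_t(s)\big).\tag{2}$$

A *crossing* is a segment of length $m+x'-x$ from lane $x$ to lane $x'$ that ends during the gate of a copy $x\to x'$. By (2), for large $M$ every crossing has non-negative excess, and the one ending nearest to the middle of the gate has excess at most $2\delta$.

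Every other irregular segment has $h_t(t)-h_t(s)\le\frac23e(\ell)$. Indeed:

- If $|\ell-m|=1$, the left side is at most $(3m+1)/24$ and $e(\ell)\ge(3m-1)/12$.
- If $|\ell-m|\ge2$, the left side is at most $(3m+1)/12$ and $e(\ell)\ge(3m-2)/3$.

For large $M$ such a segment therefore has excess at least $e(\ell)/4>1/5$.

At a check time, trace the ancestors of any lane back to the first stretch. This gives a segmentation made of regular segments, at most $A$ crossings of excess at most $2\delta$ each, and a first and a last segment of length at most $m$. It pays no toll, because no lane descends from the lane that a copy overwrites. Its first and last segments each have excess at most $C+1$, since $e(\ell)\le C$ for $\ell\le m$. Its total excess is thus at most $2C+3$, and that of $S$ is at most $\sigma+2C+3$.

A *fault* of $S$ is either an irregular segment that is not a crossing, or a toll paid in full by regular segments in the tolled lane. All excesses are non-negative and each fault contributes at least $1/5$, so there are at most $F$ faults. A faulty segment has $e(\ell)\le F$, which bounds its length. For large $H$, each fault therefore meets at most two periods. Call these periods spoiled.

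In any other period, $S$ uses only regular segments and crossings, and crossings meet neither stretches nor tolls. Hence $S$ shows a lane in the stretch. At a copy $x\to x'$ it passes the toll in a lane other than $x'$. It then either stays in that lane or crosses from $x$ to $x'$. In both cases its new lane descends from its old one. □

It remains to choose the copies. The idea is to create alternatives on many widely separated time scales, so that each stretch must be revised on a constant fraction of the scales.

**Theorem 5.** *Let $\Delta\ge12$, $m=\lfloor\Delta/3\rfloor$ and $\sigma<\infty$. Suppose that an algorithm has slack $\sigma$ on all $\Delta$-strict real-valued streams with the mean cost. Then there are such streams, with $N(T)$ arbitrarily large, on which*
$$\mathbb E\,R(T)\ge\frac{\lfloor\log m\rfloor-1}{8}\,N(T).$$
*If the algorithm is deterministic, there are such streams on which $R(T)\ge\frac{m-2}{16}N(T)$.*

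*Proof.* At any moment, lanes $0,\dots,q-1$ are called *active*, starting with $q=1$. Two operations are built from copies:

- To *split* lane $x$, copy $j-1\to j$ for $j=q,q-1,\dots,x+1$, and increase $q$ by one. Lanes $x$ and $x+1$ are now the left and right *twins*.
- To *remove* lane $x$, copy $j+1\to j$ for $j=x,\dots,q-2$, and decrease $q$ by one.

Every period ends with the copies $j-1\to j$ for $j=q,\dots,m-1$. After them, no lane descends from a removed lane or from a lane that was inactive during the stretch.

Let $B=20F$. The stream has one preliminary period followed by $B^L$ periods, and it stops at the last check time. The number of levels $L$ is chosen below. The $B^L$ periods are divided into nested *blocks*, where a block of level $j\in\{1,\dots,L\}$ has $B^j$ periods.

A block is *opened* just before its first stretch by splitting some lanes. It is *closed* after its last stretch by removing one twin of each pair created at its opening. Closings precede openings, inner blocks are closed first, and outer blocks are opened first. Thus a completed block leaves each previously active lane with exactly one active descendant, which has the same number.

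The number of copies is bounded in terms of $m$, $B$ and $L$, so Lemma 6 applies. For large $H$ the length satisfies $T\le2B^LHm$, and hence
$$N(T)\le2B^LH.\tag{3}$$
Also, $N(T)\ge\lfloor T/\Delta\rfloor$ tends to infinity with $H$.

Let $\tau(b)$ be the check time after the last stretch of a block $b$. It precedes the closing of $b$. Suppose that $b$ has level $j<L$ and lies in the block $b^+$ of level $j+1$. A stretch of $b$ is *revised at level $j$* if $S_{\tau(b)}$ and $S_{\tau(b^+)}$ show two different lanes in it. This requires at least $H$ retractions in that stretch between the two times. For a fixed stretch, the time intervals of different levels are disjoint. Therefore $R(T)$ is at least $H$ times the total number of revisions.

Call $b$ *clean* if it is not the last child of $b^+$ and none of its periods is spoiled for $S_{\tau(b^+)}$. At most $2F$ children other than the last are not clean. Note also that $S_{\tau(b)}$ shows a lane in at least $B^j-2F\ge0.9B^j$ stretches of $b$.

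*Randomized algorithms.* Take $L=\lfloor\log m\rfloor$. Open a block by splitting every active lane. Close it by tossing a fresh fair coin and removing either all its left twins or all its right twins. At most $2^L\le m$ lanes are active.

Let $d(b)$ count the stretches of $b$ in which $S_{\tau(b)}$ shows a lane with no descendant at the end of $b$. The coin of $b$ is independent of everything up to time $\tau(b)$. An active lane descends from a left or a right twin of $b$, and an inactive lane always dies out. Hence $\mathbb E\,d(b)\ge0.45B^j$ for every child $b$ other than the last.

If $b$ is clean, Lemma 6 shows that all these $d(b)$ stretches are revised. The expected number of revisions at level $j$ within $b^+$ is therefore at least
$$(B-1)\cdot0.45B^j-2FB^j\ \ge\ B^{j+1}/4 .$$
Summing over blocks and levels gives $\mathbb E\,R(T)\ge(L-1)B^LH/4$. Some fixed outcome of the coins of the stream attains this bound, and (3) gives the first claim.

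*Deterministic algorithms.* Take $L=m-1$, and open each block by splitting a single lane. At most $m$ lanes are active.

Consider the lanes that were active just before $b$ was opened. Each stretch of $b$ in which $S_{\tau(b)}$ shows an active lane casts a *vote* for its ancestor among them. If this ancestor is the lane that was split, the stretch also votes for the corresponding twin. Close $b$ by removing the twin with more votes. Open its next sibling by splitting the lane with the most votes in $b$. Ties are broken arbitrarily, and a block with no earlier sibling splits lane 0. These choices depend only on earlier outputs, so they define a fixed stream.

Let $b,b'$ be consecutive clean siblings of level $j$. By Lemma 6, $S_{\tau(b^+)}$ follows one line of descent through both. This line is active in every stretch, and it has the same lane number $x$ before the two openings. There are two cases:

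- If $x$ is not the lane split in $b'$, it received at most $B^j/2$ votes in $b$.
- If $x$ is that lane, the line passes through the surviving twin, which received at most $B^j/2$ votes in $b'$.

In either case at least $0.9B^j-0.5B^j=0.4B^j$ stretches of $b\cup b'$ are revised at level $j$.

Divide the children of $b^+$ into $B/2$ consecutive pairs. At least $B/2-2F-1\ge0.35B$ of these pairs are clean, which gives at least $B^{j+1}/8$ revisions. Hence $R(T)\ge(L-1)B^LH/8$, and (3) gives the second claim. □

## 6 Conclusions

Under the ITIP and bounded reach, a segmentation of an endless stream can be kept within one penalty of the optimum with a bounded number of retractions per transition. For general ITIP costs, no smaller slack allows this. Beyond one penalty, additional fixed slack does not change the deterministic rate $\Theta(\Delta)$. Randomization with a slack of $O(\log\Delta)$ penalties lowers the rate to $\Theta(\log\Delta)$, and no fixed slack lowers it further, even for the mean cost.

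This work does not determine the randomized rate at slack exactly $C$, which it places between $\Omega(\log\Delta)$ and $O(\log^2\Delta)$. The cost in Theorem 2 was built for that purpose, so the smallest workable slack for the mean cost may be less than $C$. The algorithms were designed only to limit retractions, and their running time and memory were not optimized.
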